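# Cubes on Which Reverse Convex Programs of Rank r Are Easy but Those of Rank r + 1 Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a polytope on which all rank-two reverse convex programs are easy can carry hard programs of rank three, and that the same jump occurs at every higher rank. For each fixed $r\ge2$ we construct explicit combinatorial cubes, of dimension $n+1$, whose linear images in $R^{r+1}$ all have polynomially many vertices. One image in $R^{r+2}$ has $2^{\Omega(n^{1/3})}$ vertices. For concave constraint functions given by linear programs, the rank-$r$ problem on these cubes is solvable exactly in polynomial time, while the rank-$(r+1)$ problem is NP-hard.

**Key words:** Global optimization, reverse convex program, low-rank quasiconcave function, shadow of a polytope, NP-hardness.

## 1. Introduction

This paper concerns the reverse convex program

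$$\text{maximize}\{\,c^Tx \mid x\in X,\ f(x)\le 0\,\},\tag{1.1}$$

where $X$ is a polytope and $f$ is continuous and quasiconcave on $X$. We say that $f$ has *rank $r$* if there are linearly independent vectors $d_1,\dots,d_r$, given with the problem, such that $f(x+y)\ge f(x)$ whenever $x\in X$ and $d_i^Ty\ge0$ for all $i$. On $X$, such a function depends only on the values $d_i^Tx$.

For $r=2$, Pferschy and Tuy [14] computed $\epsilon$-optimal solutions, and Kuno and Yamamoto [7] computed exact ones by a parametric dual simplex algorithm. The latter algorithm in effect moves on the image of $X$ under $x\mapsto(c^Tx,d_1^Tx,d_2^Tx)$. We call the image of $X$ under a linear map into $R^k$ a *$k$-shadow*.

On arbitrary polytopes the rank-two problem is NP-hard [11], and even 2-shadows can be exponentially large [4, 12]. On polytopes with polynomially many edge directions, however, the shadows of every fixed dimension are small (see [13]). One might therefore hope that a polytope which is good for all rank-two problems is also good for rank three.

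The closest earlier separations do not decide this. Chazelle, Edelsbrunner and Guibas [2] constructed 3-polytopes with $N$ vertices whose 2-shadows have $O(\log N/\log\log N)$ vertices (see also [6, 8]), but these polytopes have $\Omega(N)$ facets. Allman, Lo and McCormick [1] found an exponential jump from one parameter to two for minimum cuts, but only among monotone parametrizations. Here we need few facets and a bound in *all* directions.

Call $f$ *LP-representable* if it is given as the minimum, over a nonempty rational polytope described by inequalities, of an affine objective whose coefficients are rational affine functions of $x$.

**Theorem 1.1.** *Fix $r\ge2$. For $m\ge2$ let $n=3m^3+2rm$. In time polynomial in $m$ one can write down the $2n+2$ inequalities of a combinatorial cube $X_m\subset R^{n+1}$ with the following properties.*

*(i) Every $(r+1)$-shadow of $X_m$ has at most $n^C$ vertices, where $C$ depends only on $r$.*

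*(ii) Some $(r+2)$-shadow of $X_m$ has at least $2^{m+1}$ vertices.*

*(iii) On the cubes $X_m$, problem (1.1) with an LP-representable $f$ of rank $r$ is solvable in polynomial time.*

*(iv) On the same cubes, problem (1.1) with an LP-representable $f$ of rank $r+1$ is NP-hard.*

Several tools are borrowed. We use the Newton step for absolute value equations [10] and the cuttings of [3]. Detecting sparse vectors by a Vandermonde matrix, and the averaging behind the Johnson bound, come from coding theory. Encoding truth assignments by the tent map is also familiar (see e.g. [9]).

Section 2 constructs the cubes. Section 3 proves a polynomial bound when certain signs are fixed, and Section 4 reduces the general case to this one, giving (i) and (iii). Section 5 proves (ii) and (iv).

## 2. Construction of the Polytope

Let $k=r+1$. All norms are maximum norms or the induced matrix norms. *Few* means at most $n^{O(1)}$, with constants depending only on $r$. We often use the fact that few affine functions on a space of fixed dimension have few sign vectors. Put

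$$\Gamma=n^{2n^2},\qquad H=n^{5n^2},\qquad \epsilon=H^{-8},\qquad \eta=4\epsilon H .$$

### 2.1. The matrix

Divide $\{1,\dots,n\}$ into $m$ *layers*. Layer $\ell$ consists of

- a *head* $h(\ell)$;
- two *twins* $(\ell,\rho,+)$ and $(\ell,\rho,-)$ for each $\rho$ with $\ell<\rho\le m$;
- two *probes* for each member of a list $\Psi$ of $m^2+\binom m2+r$ linear functions, given below.

Let $n_\ell$ be the size of layer $\ell$. A *unit* is a head, a single probe, or a pair of twins. For $y\in R^n$, let $\bar y$ be the vector of averages of $y$ over the units. Order the units in each layer, and let $\partial y$ list the differences of $\bar y$ between consecutive units of the same layer. Define

$$g_i(y)=\sum_j i^{\,j}(\partial y)_j,\qquad i=1,\dots,n.$$

Then $|g_i(y)|\le2n^{n+1}\|\bar y\|$. The list $\Psi$ consists of

(a) $\Gamma g_i(y)$, for each head or twin $i$;

(b) $\frac12(y_{(\ell,\rho,+)}+y_{(\ell,\rho,-)})-y_{h(\ell)}$, for $\ell<\rho$;

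(c) the *moments* $\sum_\ell n_\ell\,\ell^a y_{h(\ell)}$, for $a=0,\dots,r-1$.

Define a matrix $V$ by

$$\begin{array}{ll}
(Vy)_i=\Gamma g_i(y) & \text{for a head } i,\\
(Vy)_i=\Gamma g_i(y)\pm y_{h(\rho)} & \text{for a twin } i=(\ell,\rho,\pm),\\
(Vy)_i=\Gamma^2g_i(y),\quad (Vy)_{i'}=\Gamma^2g_i(y)+\psi(y) & \text{for the probes } i,i' \text{ of } \psi\in\Psi \text{ in any layer.}
\end{array}$$

Finally, for $i$ in layer $\ell$, let

$$(Wy)_i=\epsilon(Vy)_i+\epsilon^2y_{h(\ell-1)},$$

where the last term is absent if $\ell=1$. The choice of $H$ gives

$$\|Wy\|\le\tfrac12\eta\|\bar y\|\le\tfrac12\eta\|y\|,\qquad \|W^T\|\le\tfrac12\eta.\tag{2.1}$$

### 2.2. The cube

Let $|x|$ be taken componentwise, and define

$$X=\{x\in R^n\mid |x|\le\mathbf 1+W^Tx\},\qquad X_m=\{(x_0,x)\mid 1\le x_0\le3,\ |x|\le x_0\mathbf 1+W^Tx\}.$$

We identify a sign vector $S\in\{\pm1\}^n$ with a diagonal matrix.

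**Lemma 2.1.** *$X$ is a combinatorial cube whose vertices $x^S$ solve $Sx=\mathbf 1+W^Tx$. The vertex $x^S$ is the unique maximizer of $q^Tx$ if and only if*

$$u=q+W|u|\tag{2.2}$$

*for some $u$ with $Su>0$.*

Proof: By (2.1), each point of $X$ and each $x^S$ has norm at most 2, so that $\mathbf 1+W^Tx>0$ there. Hence every $x^S$ is feasible, and the two inequalities of an index are never both tight. The interior of the normal cone at $x^S$ is $\{(S-W)y\mid y>0\}$. Put $u=Sy$. □

The polytope $X_m$ is the convex hull of $\{1\}\times X$ and $\{3\}\times3X$. It is therefore a cube too, and it suffices to prove Theorem 1.1(i) for $X$.

### 2.3. Linearization

Suppose signs $S_j$ are prescribed on an index set $J$. Let $\varphi(u)_j=S_ju_j$ for $j\in J$, and $\varphi(u)_j=|u_j|$ otherwise. By contraction, the equation

$$u=q+W\varphi(u)\tag{2.3}$$

defines a homeomorphism $q\mapsto u$. For $J=\emptyset$ it is (2.2).

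For a sign vector $S$ extending the prescribed signs, the *deviation* of $u$ from $S$ is $w(u,S)=\varphi(u)-Su$. Its $j$th entry is $2|u_j|$ if $j\notin J$ and $S_ju_j<0$, and is zero otherwise. We have

$$u=(I-WS)^{-1}q+G_S\,w(u,S),\qquad G_S=(I-WS)^{-1}W,\qquad\|G_S\|\le\eta.\tag{2.4}$$

An index is *fixed* on a set of vectors if all of them have the same nonzero sign there.

**Lemma 2.2.** *Consider finitely many solutions of (2.3) whose vectors $q$ lie in a subspace of dimension at most $k$. Suppose $\|w(u,S)\|\le\tau(u)$ for a common $S$. For any constant $p$, the solutions split into few classes on each of which every $j\notin J$ either is fixed or satisfies $|u_j|\le\epsilon^p\tau(u)$ throughout. The same holds with $W$ replaced by any matrix of order at most $n$ and norm at most $\eta/2$.*

Proof: The vector $v=(I-WS)^{-1}q$ is linear in $q$, and $\|u-v\|\le\eta\tau$. Classify by the signs of $v_j\pm\eta\tau$, which are linear in $(q,\tau)$. If $|v_j|>\eta\tau$, then $j$ is fixed on the class. Otherwise $|u_j|\le2\eta\tau$. Changing $S$ to agree with the fixed signs outside $J$ reduces the deviations to at most $4\eta\tau\le\sqrt\epsilon\,\tau$. Repeat a constant number of times. □

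## 3. How to Count When Each Layer Has a Prescribed Sign

In this section $J$ consists of one head or probe from each layer. We first show that a sparse deviation is visible on every sufficiently large set of rows.

**Lemma 3.1.** *If $y$ vanishes on $J$ and $R$ is an index set with $|R|\ge4|\operatorname{supp}y|$, then*

$$\|G_Sy\|\le8H\|(G_Sy)_R\|.$$

Proof: Each layer has a unit where $\bar y$ vanishes, so $\|\bar y\|\le n\|\partial y\|$. The vector $\partial y$ has at most $|R|/2$ nonzero entries, and the leading terms of the rows in $R$ involve at least $|R|/2$ different functions $g_i$.

Every square submatrix of $(i^j)$ is nonsingular by Descartes' rule of signs, and its inverse has norm at most $n^{n^2}$ by Cramer's rule. Thus one of these $g_i$ satisfies $|g_i(y)|\ge n^{-n^2-1}\|\bar y\|$. Since $\Gamma n^{-n^2-1}\ge2n^{n+1}+2$, the leading term dominates the rest of its row, and $\|(Vy)_R\|\ge\|\bar y\|$.

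By (2.1), $\|G_Sy\|\le\eta\|\bar y\|$. Also

$$\|G_Sy-\epsilon Vy\|=\|WSG_Sy+(W-\epsilon V)y\|\le(\eta^2+\epsilon^2)\|\bar y\|\le\tfrac12\epsilon\|\bar y\|.$$

Hence $\|(G_Sy)_R\|\ge\epsilon\|\bar y\|/2\ge\|G_Sy\|/(8H)$. □

We use the cutting theorem [3] in the following form. *Given $N$ hyperplanes in $R^d$ and $Q\ge1$, the space can be partitioned into $O_d(Q^d)$ cells, on each of which all but at most $N/Q$ of the defining affine functions have constant sign.*

**Theorem 3.2.** *For any finite set of vectors $q$ in a subspace of dimension at most $k$, there are few sign vectors $S$ such that each corresponding solution of (2.3) has $w(u,S)=0$ for one of them.*

Proof: Discard $q=0$ and apply a generic linear map close to the identity to the remaining $q$. This removes zero entries from the solutions and preserves their nonzero signs. Keep one solution for each sign pattern outside $J$. We must show that the resulting set is of polynomial size.

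*Scales.* Let $\kappa\in(0,1/2)$ be a small constant depending on $k$. For a solution $u$, let $N(t)$ count the indices $j\notin J$ with $|u_j|\le t$. Starting from $e_0=\|u\|$, define

$$a_i=N(3e_i),\qquad t_i=\min\{\epsilon e_i,\ \mu_i\},\qquad b_i=N(t_i),\qquad e_{i+1}=H^3t_i,$$

where $\mu_i$ is the $\lceil(1-\kappa)a_i\rceil$th smallest of the numbers $|u_j|$, $j\notin J$. Stop at the first index $I$ with $b_I=0$.

Both counting sequences are nonincreasing. Since $3e_{i+2}\le3H^6\epsilon t_i<t_i$,

$$a_{i+2}\le b_i\le a_i,\qquad a_{i+2}<(1-\kappa)a_i\qquad(i+2\le I).\tag{3.1}$$

Thus $I=O(\log n)$. Round the positive numbers $a_i,b_i$ down to powers of two $A_i,B_i$, and put $A_{-1}=A_0$. There are $2^{O(\log n)}$ monotone sequences of length $O(\log n)$ with $O(\log n)$ possible values. So it suffices to bound a set $\mathcal U_0$ of solutions with common $I$, $A_i$ and $B_i$.

*The induction.* We construct sets $\mathcal U_0\supseteq\dots\supseteq\mathcal U_I$, index sets $T_i$ disjoint from $J$, and subspaces $L_i$ of dimension at most $k$, such that:

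- $|T_i|\le3A_{i-1}$;
- each index outside $T_i\cup J$ is fixed on $\mathcal U_i$ and has $|u_j|>e_i(u)$ there;
- each $u\in\mathcal U_i$ is within $e_i(u)$ of a point $\hat u\in L_i$.

Initially $T_0$ is the complement of $J$, and $L_0=\{0\}$. Let $i<I$ and $K=\kappa A_i(B_i/A_i)^{k+1}$.

1° Apply the cutting theorem in $L_i\times R$ to the functions $\hat u_j\pm2e$, $j\in T_i$, with $Q=6A_{i-1}/K$. Keep the solutions whose pairs $(\hat u,e_i(u))$ lie in a most popular cell. Apart from at most $K$ exceptional indices, each $j\in T_i$ now falls into one of two cases:

- $|\hat u_j|>2e_i$ throughout, with constant sign. Then $j$ is fixed and $|u_j|>e_i$.
- $|\hat u_j|\le2e_i$ throughout. Then $|u_j|\le3e_i$.

Delete the indices of the first case to obtain $T_{i+1}$. Then $|T_{i+1}|\le K+a_i\le3A_i$.

For each remaining solution let

$$F(u)=\{j\in T_{i+1}\mid |u_j|>3t_i/\epsilon\},\qquad R(u)=\{j\in T_{i+1}\mid |u_j|\le t_i\}.$$

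We have $|R(u)|=b_i\ge B_i$. If $t_i=\epsilon e_i$, then $|F(u)|\le K$. Otherwise $b_i\ge(1-\kappa)a_i$, so $B_i\ge A_i/2$ and $|F(u)|\le K+\kappa a_i$. In both cases $|F(u)|\le2^{k+3}K$.

2° Draw $k+1$ of the remaining solutions independently and uniformly. Let $R$ be the intersection of their sets $R(u)$, and let $F$ be the union of their sets $F(u)$. Put $\pi=(B_i/3A_i)^{k+1}$. By convexity the expectation of $|R|$ is at least $3A_i\pi$. Hence $|R|\ge3A_i\pi/2$ with probability at least $\pi/2$. For small $\kappa$ this event implies $|R|\ge4|F|$.

The $k+1$ vectors $q/t_i(u)$ are dependent, so one is a combination of the others with coefficients in $[-1,1]$. By symmetry and averaging, we can fix $u^1,\dots,u^k$ so that at least a fraction $\pi/(2k+2)$ of the remaining solutions $u$ satisfy $|R|\ge4|F|$ and

$$q=\sum_s\alpha_sq^s,\qquad|\alpha_s|\,t_i(u^s)\le t:=t_i(u).$$

These solutions form $\mathcal U_{i+1}$, and $L_{i+1}$ is the span of $u^1,\dots,u^k$.

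To check the distance to $L_{i+1}$, take $S$ agreeing with the prescribed signs on $J$ and with the fixed signs outside $T_{i+1}\cup J$. By (2.4),

$$x:=u-\sum_s\alpha_su^s=G_Sy,\qquad y=w(u,S)-\sum_s\alpha_sw(u^s,S).$$

Write $y=y'+y''$, where $y'$ is the part on $F$. Then $\|y''\|\le6(k+1)t/\epsilon$, so $\|G_Sy''\|\le24(k+1)Ht$. Since $\|x_R\|\le(k+1)t$, Lemma 3.1 gives $\|G_Sy'\|\le200(k+1)H^2t$. Thus $\|x\|\le H^3t=e_{i+1}(u)$, as required.

*The count.* Step $i$ loses at most a factor $(2A_{i-1}/B_i)^{O(1)}$. By (3.1), $B_i\ge A_{i+2}$ for $i\le I-2$. Hence the product of the losses telescopes to $2^{O(I)}n^{O(1)}=n^{O(1)}$.

On $\mathcal U_I$ we have $b_I=0$, so $|u_j|>\epsilon e_I$ for all $j\notin J$. Classifying by the signs of $\hat u$ gives few classes, each with deviations at most $2e_I$ from a common sign vector. Lemma 2.2 with $p=2$ then fixes every index outside $J$. Therefore $|\mathcal U_I|\le n^{O(1)}$, and the same follows for $\mathcal U_0$. □

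## 4. How to Bound the Shadows of Dimension r + 1

We now consider (2.2) with $q$ in a subspace $L$ of dimension at most $k$. Our aim is to fix a sign in every layer at polynomial cost.

### 4.1. Role of the probes

When the probes of one layer are small, the heads obey a closed system.

**Lemma 4.1.** *Choose a layer. There are linear functions $p_\ell,\alpha_{\ell\rho},\beta_{\ell\rho},\gamma_{\ell\rho}$ on $L$ and a linear map $\sigma:L\to R^r$ with the following property. Define $z=z(q)\in R^m$ by*

$$z_\ell=p_\ell+\epsilon^2|z_{\ell-1}|,\qquad z_0=0.\tag{4.1}$$

*If $|u_j|\le\epsilon/10$ at all probes of the chosen layer, then $|z_\ell-u_{h(\ell)}|\le\epsilon$ for all $\ell$, and*

$$\Big|\max\big\{|z_\ell+\alpha_{\ell\rho}|,\ \big|\epsilon|z_\rho|+\beta_{\ell\rho}\big|\big\}-|z_\ell|-\gamma_{\ell\rho}\Big|\le1\qquad(\ell<\rho),\tag{4.2}$$

$$\big\|M|z|-\sigma\big\|\le1,\qquad M=(n_\ell\,\ell^a)_{0\le a<r,\ 1\le\ell\le m}.\tag{4.3}$$

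Proof: Put $\tau=\epsilon/10$. Subtracting the equations of the two probes of $\psi$ shows that $\epsilon\psi(|u|)$ is within $2\tau$ of a linear function of $q$.

Use this first for the functions (a). The heads satisfy a recursion (4.1) with errors at most $2\tau$, so $|z_\ell-u_{h(\ell)}|\le3\tau$. Likewise $u_{(\ell,\rho,\pm)}$ is within $8\tau$ of $z_\ell\pm\epsilon|z_\rho|$ plus a linear function, which we write as $\alpha_{\ell\rho}\pm\beta_{\ell\rho}$.

The functions (b) and (c), evaluated at $|u|$, are within $1/5$ of linear functions. For (b), the identity $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$ gives (4.2). For (c) we obtain (4.3). □

Call $q\in L$ *admissible* if it satisfies (4.2) and (4.3). Until Section 4.4, signs, fixed indices and deviations refer to $z$. Thus $w(q,S)=|z(q)|-Sz(q)$. Let $S(q)$ be the sign vector of $z(q)$, with zeros counted as positive.

### 4.2. Role of the twins

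Let $\mathcal L_\rho$ consist of the zero function and the linear functions $(-\beta_{\ell\rho}\pm\gamma_{\ell\rho})/\epsilon$ for $\ell<\rho$. Put

$$\Delta_\rho(q)=\min_{\phi\in\mathcal L_\rho}\big||z_\rho|-\phi(q)\big|,\qquad E_\lambda(q)=\max\{1,\Delta_\lambda(q),\dots,\Delta_m(q)\}.$$

The next lemma shows that a large $\Delta_\rho$ essentially dictates the signs of all small entries before $\rho$.

**Lemma 4.2.** *There are signs $s_{\ell\rho}(q)$, whose whole array takes few values, such that every admissible $q$ satisfies*

$$\epsilon\Delta_\rho\le|z_\ell|+3\quad\text{or}\quad s_{\ell\rho}z_\ell\ge-1\qquad(\ell<\rho).$$

Proof: Drop the subscripts of $\alpha,\beta,\gamma$. Let $s_{\ell\rho}$ be the sign of $\alpha$ if $\gamma\ge|\alpha|-1$, and the opposite sign otherwise. These choices depend on the signs of few affine functions.

If the second term attains the maximum in (4.2), then $\epsilon\Delta_\rho\le|z_\ell|+1$. Suppose the first does, so that $|z_\ell+\alpha|-|z_\ell|$ is within 1 of $\gamma$. If $|\alpha|\le1$, then $|\gamma|\le2$ and $\big|\epsilon|z_\rho|+\beta\big|\le|z_\ell|+1$, which gives the first alternative.

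Let $|\alpha|>1$. If $\alpha z_\ell\ge0$, then $\gamma\ge|\alpha|-1$. If $\operatorname{sign}(\alpha)z_\ell<-1$, then

$$\gamma\le|\alpha|-2\min\{|z_\ell|,|\alpha|\}+1<|\alpha|-1.$$

These two implications give the second alternative. □

**Lemma 4.3.** *For each $\lambda$, the points of $L$ split into few classes, called $\lambda$-types, with the following property. On a type the sign of $z_\lambda$ is constant, and each $\rho\ge\lambda$ either is fixed or satisfies $|z_\rho|\le2E_\lambda(q)$ throughout.*

Proof: Write $E=E_\lambda(q)$. Record the sign of $z_\lambda$, distinguishing zero, and a function $\phi_\lambda$ attaining $\Delta_\lambda$. For $\rho>\lambda$ let $\hat z_\rho=p_\rho+\epsilon^2\phi_{\rho-1}$, and let $\phi_\rho$ be the first member of $\mathcal L_\rho$ whose value is nearest to $|\hat z_\rho|$. By induction,

$$|z_\rho-\hat z_\rho|\le2\epsilon^2E,\qquad\big||z_\rho|-\phi_\rho\big|\le E+4\epsilon^2E\le2E.$$

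Record all the $\phi_\rho$ and the signs of $\hat z_\rho\pm E$. Each $\hat z_\rho$ is one of few linear functions, so all the comparisons involved are decided by the signs of few linear functions of $(q,E)$. Hence there are few records. If $|\hat z_\rho|>E$, then $\rho$ is fixed. Otherwise $|z_\rho|\le2E$. □

### 4.3. Role of the moments

Given admissible points $q^0,\dots,q^t$, put

$$w^s=w(q^s,S(q^0)),\qquad Z_s=\{\rho\mid w^s_\rho>4\epsilon\|w^s\|\}\qquad(s\ge1).$$

We call the points a *ladder* of length $t$ with *base* $q^0$ if every $\|w^s\|\ge1/\epsilon$ and, for $1\le s<s'\le t$,

$$\max Z_s<\min Z_{s'},\qquad|z_\rho(q^s)|\le4\epsilon\|w^s\|\quad\text{for }\rho\in Z_{s'}.\tag{4.4}$$

The following lemma is the only place where the exact bound $\dim L\le r+1$ matters.

**Lemma 4.4.** *There is no ladder of length $r+3$.*

Proof: Suppose there is one, and let $S=S(q^0)$. Let $v(q)$ solve (4.1) with $|z|$ replaced by $Sz$, and put $\Phi(q)=\sigma(q)-MSv(q)$. Both maps are linear.

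Rescale each $q^s$, $s\ge1$, so that $\|w^s\|=1$. The error in (4.3) is then at most $\epsilon$, and $v^s=v(q^s)$ is within $2\epsilon^2$ of $z(q^s)$. Let $y^s$ be the part of $w^s$ on $Z_s$. Since $\|M\|\le H$,

$$\|\Phi(q^s)-My^s\|\le6\epsilon H,\qquad\|\Phi(q^s)\|\le2H.$$

For $\xi\in R^r$, the vector $y=\sum_{s\le r}\xi_sy^s$ has norm $\|\xi\|$ and at most $r-1$ sign changes. Hence some product $P(\ell)=\pm\prod_i(2\ell-2\ell_i-1)$ of at most $r-1$ factors, with $\ell_i\in\{1,\dots,m\}$, has the sign of each nonzero $y_\ell$. We have $\sum_\ell n_\ell P(\ell)y_\ell\ge\|y\|$, and the absolute values of the coefficients of $P$ sum to at most $H$. Thus $\|My\|\ge\|\xi\|/H$, and

$$\Big\|\sum_{s\le r}\xi_s\Phi(q^s)\Big\|\ge\frac{\|\xi\|}{2H}.\tag{4.5}$$

Let $r<a<b\le r+3$. As $\dim L\le r+1$, there is a nontrivial relation

$$\xi_aq^a+\xi_bq^b+\sum_{s\le r}\xi_sq^s=0.$$

Take any such relation. By (4.5), we can scale it so that $\max\{|\xi_a|,|\xi_b|\}=1$, and then $|\xi_s|\le8H^2$ for $s\le r$. The vectors $v^s$ satisfy the same relation.

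Choose $\rho$ with $w^b_\rho=1$. Then $|v^b_\rho|\ge\frac12-\epsilon$, while (4.4) gives $|v^s_\rho|\le5\epsilon$ for $s<b$. Hence $|\xi_b|\le1/4$, and we may take $\xi_a=1$.

Next choose $\rho$ with $w^a_\rho=1$. Then $-S_\rho v^a_\rho\ge\frac12-\epsilon$. Also $-S_\rho v^b_\rho\le\frac12+\epsilon$, because $\|w^b\|=1$. The terms with $s\le r$ contribute less than $1/10$ in absolute value. If $\xi_b\le0$, these entries cannot sum to zero. Thus $\xi_b>0$.

Modulo the span of $q^1,\dots,q^r$, each of $q^{r+1},q^{r+2},q^{r+3}$ is therefore a negative multiple of each of the other two. So $q^{r+3}$ lies in that span. This gives a relation with $b=r+3$, $\xi_a=0$ and $\xi_b=1$, contradicting $|\xi_b|\le1/4$. □

**Theorem 4.5.** *For every finite set $\mathcal Q$ of admissible points there are few sign vectors $S$ such that each $q\in\mathcal Q$ has $\|w(q,S)\|<1/\epsilon$ for one of them.*

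Proof: We prove this for sets with no ladder of length $t$, by induction on $t\le r+3$. For $t=1$, the sign vector of any member suffices.

Suppose $\mathcal Q$ has no ladder of length $t+1$. We may assume that its members have the same 1-type. Call a ladder *$\lambda$-tight* if all its points have the same $\lambda$-type and all its sets $Z_s$ lie in $[\lambda,m]$. Every ladder in $\mathcal Q$ is 1-tight.

The points which are not bases of ladders of length $t$ in $\mathcal Q$ are covered by induction. For any other $q$, let $\lambda(q)$ be the largest $\lambda$ for which $q$ is the base of a $\lambda$-tight ladder of length $t$ in $\mathcal Q$. Consider a class $\mathcal Q'$ with common $\lambda=\lambda(q)$ and common $\lambda$-type.

1° Choose $q^0\in\mathcal Q'$ and a $\lambda$-tight ladder of length $t$ based at $q^0$. We claim that

$$\|w(q,S(q^0))\|<E_\lambda(q)/\epsilon\qquad\text{for all }q\in\mathcal Q'.\tag{4.6}$$

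Suppose $q$ violates this. By Lemma 4.3, its deviation is at most $4E_\lambda(q)$ on $[\lambda,m]$, so its set $Z$ lies before $\lambda$. An index $\rho$ in a set $Z_s$ of the ladder is not fixed on the type, so $|z_\rho(q)|\le2E_\lambda(q)$. Inserting $q$ directly after the base therefore gives a ladder of length $t+1$, a contradiction.

2° Apply Lemma 2.2 to (4.1), using (4.6). This gives few classes on which each index either is fixed or satisfies $|z_\ell|\le\epsilon^2E_\lambda(q)$. Split further by an index $\rho\ge\lambda$ maximizing $\Delta_\rho$, and by the signs of Lemma 4.2.

Let $\ell<\lambda$ be an index which is not fixed. If $E_\lambda\le\epsilon^{-2}$, then $|z_\ell|\le1$. Otherwise $\epsilon\Delta_\rho=\epsilon E_\lambda>|z_\ell|+3$. In either case $s_{\ell\rho}z_\ell\ge-1$. The sign of $z_\lambda$ is constant. So the first $\lambda$ entries deviate by at most 2 from a sign vector common to the class.

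3° Apply Lemma 2.2 to the first $\lambda$ equations of (4.1). On each of the few resulting classes, every $\ell\le\lambda$ either is fixed or has $|z_\ell|\le1$ throughout. Any ladder inside such a class has all its sets $Z_s$ after $\lambda$.

If $\lambda=m$, the class contains no ladder. Otherwise split it by $(\lambda+1)$-type. A ladder of length $t$ in one of the parts would be $(\lambda+1)$-tight, contrary to the definition of $\lambda(q)$. The induction hypothesis therefore covers every part. □

### 4.4. The shadow bound and the algorithm

*Proof of Theorem 1.1(i).* A small perturbation of a linear map does not decrease the number of vertices of its image of $X$. So assume that the map is injective on the vertices of $X$, and let $L$ be its row space. By Lemma 2.1, the vertices of the shadow give solutions of (2.2) with $q\in L$, with no zero entries and with distinct sign vectors.

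For each solution and each layer, take the largest $|u_j|$ over the probes of that layer. Scale the solution so that the least of these $m$ numbers is $\epsilon/10$, and classify by a layer attaining it.

Let $J$ be the set of heads. Lemma 4.1 and Theorem 4.5 give few classes, on each of which $u_J$ deviates by at most $2/\epsilon$ from common signs. Prescribe these signs, and let $u'$ solve (2.3) with the same $q$. Since

$$u-u'=W(\varphi(u)-\varphi(u'))+W(|u|-\varphi(u)),$$

we have $\|u-u'\|\le2\eta/\epsilon=8H$.

Apply Theorem 3.2 to the vectors $u'$. We obtain few classes, each with a common $S$ such that $\big\||u|-Su\big\|\le2/\epsilon$. Lemma 2.2, applied to (2.2) with $p=3$, refines these classes so that every index either is fixed or has $|u_j|\le2\epsilon^2$ throughout.

By our scaling, each solution has a probe with $|u_j|\ge\epsilon/10$ in every layer. Hence every layer has a probe which is fixed on the class. Take these probes, with their signs, as a new set $J$. All members of the class now solve (2.3) exactly, so the class has few members by Theorem 3.2. □

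*Proof of Theorem 1.1(iii).* The problem is equivalent to one on the shadow of $X_m$ under $(c,d_1,\dots,d_r)$. We list the vertices of this shadow, with preimages, by the usual incremental procedure. It optimizes lexicographically in the directions normal to the facets and to the affine hull of the current convex hull, until no new vertex appears. The dimension is fixed, so by (i) this takes polynomial time.

If the problem is feasible, an optimum lies on a segment joining two of these vertices (cf. [5, 7]). Indeed, suppose an optimum lies in the relative interior of a face of dimension at least two. Separate it within this face from the convex set $\{f>0\}$. The closed half of the face on the other side is feasible by continuity, and a best vertex of that half lies on an edge.

On each segment, $\{f>0\}$ is an interval. The best feasible point, if any, is the better endpoint of the segment or an end of this interval. For LP-representable $f$, duality describes $\{f\ge0\}$ by a linear system. When the interval is nonempty, concavity shows that its ends are those of $\{f\ge0\}$ on the segment, so they are found by linear programming. □

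**Remark.** For an arbitrary $f$ of rank $r$, the same algorithm needs polynomially many evaluations of $f$ and searches for a boundary point of $\{f\le0\}$ on a segment. These are the operations used in [7].

## 5. Hardness of the Next Rank

Put $\delta=\epsilon^2$, and define

$$p_1(t)=2^m\delta(2t-1),\qquad p_\ell(t)=-2^{m-\ell+1}\delta^\ell\quad(\ell\ge2).$$

Let $\Omega$ be the polytope of all $(t,z,y)\in[0,1]\times R^m\times R^m$ with

$$z_\ell=p_\ell(t)+\delta y_{\ell-1},\qquad|z_\ell|\le y_\ell,\qquad\delta^\ell\le y_\ell\le2^m\delta^\ell,$$

where $y_0=0$.

**Lemma 5.1.** *For each of the $2^m$ sign vectors, $\Omega$ has a point with $y=|z|$ at which $z$ has those signs.*

Proof: Given signs $s_\ell$, set $\zeta_m=s_m$ and $\zeta_{\ell-1}=s_{\ell-1}(\zeta_\ell+2^{m-\ell+1})$. Each $\zeta_\ell$ is an odd integer of sign $s_\ell$ with $|\zeta_\ell|<2^{m-\ell+1}$. Take $z_\ell=\delta^\ell\zeta_\ell$ and solve $z_1=p_1(t)$ for $t$. □

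Let $p(t)\in R^n$ equal $p_\ell(t)$ throughout layer $\ell$. Let $\chi_a$ be the indicator vector of the probes $i'$ belonging to the $a$th moment. Put

$$\sigma_a(y)=\sum_\ell n_\ell\,\ell^ay_\ell>0,\qquad \nu(x_0,x)=x_0+\epsilon\chi_0^Tx.$$

For $\omega=(t,z,y)\in\Omega$ define

$$D_\omega(x_0,x)=\sigma_0(y)\,\nu+\epsilon\sum_{a=1}^{r-1}\sigma_a(y)\chi_a^Tx-p(t)^Tx.\tag{5.1}$$

We call the edges $\{(x_0,x_0x^S)\mid1\le x_0\le3\}$ of $X_m$ *lateral*. Along each of them, $\nu$ increases from below 2 to above 2.

**Lemma 5.2.** *$D_\omega\ge0$ on $X_m$, and $D_\omega$ has a zero there only if $y=|z|$. If $y=|z|$, its zero set in $X_m$ is the lateral edge whose signs on layer $\ell$ all equal the sign of $z_\ell$.*

Proof: Let $u$ equal $z_\ell$ at the head and probes of layer $\ell$, and $z_\ell\pm\epsilon y_\rho$ at the twins $(\ell,\rho,\pm)$. The average of $|u|$ on these twins is $\max\{|z_\ell|,\epsilon y_\rho\}$, and $\epsilon y_\rho<\delta^\ell\le y_\ell$. So there is a vector $\mu\ge|u|$ whose average on every unit of layer $\ell$ is $y_\ell$.

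All the functions $g_i$, and the functions (b) of $\Psi$, vanish at $\mu$. Hence

$$u-W\mu=p(t)-\epsilon\sum_{a=0}^{r-1}\sigma_a(y)\chi_a,\qquad\mathbf 1^T\mu=\sigma_0(y).$$

It follows that

$$D_\omega(x_0,x)=\sum_j\Big[\mu_j\big(x_0+(W^Tx)_j\big)-u_jx_j\Big].$$

On $X_m$, the factor $x_0+(W^Tx)_j$ is positive and at least $|x_j|$. Each term is therefore nonnegative, and vanishes only if $\mu_j=|u_j|$. At the heads this means $y=|z|$.

Conversely, if $y=|z|$, then $\mu=|u|$, and $u$ has the nonzero sign of $z_\ell$ throughout layer $\ell$. The sum then vanishes exactly on the stated edge. □

*Proof of Theorem 1.1(ii).* Each $D_\omega$ is a linear combination of the $r+2$ functions

$$\nu,\quad\chi_1^Tx,\ \dots,\ \chi_{r-1}^Tx,\quad p(0)^Tx,\quad p(1)^Tx.$$

By Lemmas 5.1 and 5.2, $2^m$ disjoint lateral edges are the full preimages of faces of this shadow. Since $\nu$ is not constant on a lateral edge, each of them contributes two vertices. □

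*Proof of Theorem 1.1(iv).* Take a Boolean formula in conjunctive normal form with $m$ variables. Represent variable $\ell$ by $(y_\ell+z_\ell)/\delta^\ell$ and its negation by $(y_\ell-z_\ell)/\delta^\ell$. Let $\Omega'$ be the part of $\Omega$ where the literals of each clause sum to at least 1.

By Lemma 5.1, the formula is satisfiable if and only if $\Omega'$ has a point with $y=|z|$. Emptiness of $\Omega'$ can be tested by linear programming and implies unsatisfiability, so assume $\Omega'\ne\emptyset$. Define

$$f(x_0,x)=\min_{\omega\in\Omega'}\Big\{2\sigma_0(y)+\epsilon\sum_{a=1}^{r-1}\sigma_a(y)\chi_a^Tx-(1-t)\,p(0)^Tx-t\,p(1)^Tx\Big\}.$$

This function is concave and LP-representable with polynomial size. It has rank $r+1$ with respect to

$$\chi_1,\ \dots,\ \chi_{r-1},\ -p(0),\ -p(1).$$

These vectors are independent, because the $\chi_a$ have disjoint supports avoiding the heads, while $p(0)$ and $p(1)$ are independent on the first two heads.

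Consider

$$\text{maximize}\{\,-\nu(x_0,x)\mid(x_0,x)\in X_m,\ f(x_0,x)\le0\,\}.$$

By (5.1), $f=\min_{\omega\in\Omega'}\{D_\omega+(2-\nu)\sigma_0(y)\}$. So Lemma 5.2 shows that every feasible point has $\nu\ge2$. A point of $X_m$ with $\nu=2$ is feasible exactly when some $D_\omega$, $\omega\in\Omega'$, vanishes there.

Every lateral edge has a point with $\nu=2$. Hence the objective value $-2$ is attained if and only if $\Omega'$ has a point with $y=|z|$, that is, if and only if the formula is satisfiable. □

**Remarks.** Feasibility of a rank-$(r+1)$ program on $X_m$ is still easy, since $f$ attains its minimum at a vertex of an $(r+1)$-shadow. The hardness comes from adding the linear objective.

We have not optimized the exponent $C$, and our hard constraint is piecewise linear. The proof does not decide whether the same separation holds when $f$ is a product of affine functions minus a constant.
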